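\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\scop}[1]{\text{\normalfont\scshape #1}}
\newcommand{\bd}{\scop{bd}}
\newcommand{\comp}{\scop{c}}
\newcommand{\conv}{\scop{conv}}
\newcommand{\reg}{\scop{reg}}
\newcommand{\mreg}{\scop{mreg}}
\newcommand{\mmreg}{\scop{mmreg}}

\title{Growth-Optimal E-Variables for Surrounding Alternatives:\\
a proof by a single chord}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
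We consider testing one member of a one-dimensional exponential family against
all members whose mean lies outside an interval around the null.
Gr\"unwald, Hao and Balsubramani showed, using the theory of variation
reducing kernels, that the worst-case growth-optimal (GROW) e-variable is given
by a mixture over the two endpoints. We give a short, self-contained proof of
their full theorem, in which that theory is replaced by comparing a power
function with one of its chords. We also give a direct proof of their
multivariate Csisz\'ar-Sanov-Chernoff bound. Finally, a seven-point example
shows that the GROW theorem fails in dimension two.
\end{abstract}

\section{Introduction}
E-variables measure evidence in a way that remains valid under optional
continuation, and the GROW criterion of \citet{GHK24} selects the one whose
evidence accumulates fastest in the worst case. \citet{GHB24} (GHB from now on)
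study this criterion for alternatives that {\em surround\/} a simple null. They
prove two nonasymptotic theorems for this setting. Their Theorem~3 identifies
the GROW e-variable in dimension one. It is the result with the difficult
proof, and simplifying that proof is our main aim. Their Theorem~4 is a
Csisz\'ar-Sanov-Chernoff (CSC) bound in arbitrary dimension, and we cover it
as well.

Formally, let the null $P_0$ be a distribution for a random vector $Y$ whose
support $\cY \subset \reals^d$ lies in no hyperplane. We assume that under
$P_0$, $Y$ has mean $0$ and a moment generating function that is finite near
$0$. The alternative is described by a set of means
$\M_1 \subset \conv(\cY)$. This set is {\em surrounding\/} if
$\M_1^{\comp} := \conv(\cY) \setminus \M_1$ is a bounded, connected, open
neighborhood of $0$.

In Section~\ref{sec:grow} we prove the GROW theorem. The crux is that a mixture
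which performs equally well at the two boundary means performs at least as well
at every mean further out. GHB derive this from a monotonicity property of the
growth rate, their Lemma~1. To prove that lemma they count the sign changes of
all vertical shifts of the growth rate, invoking the strict variation reducing
property of exponential families \citep{BJM81}; they also explain why two
attempts by differentiation get stuck. We know of no other proof of their
theorem in the literature. Our proof obtains the crux by integrating one
pointwise inequality, (\ref{eq:chord}) below. It needs no monotonicity of the
growth rate, no total positivity, no differentiation and no minimax theorem.

In Section~\ref{sec:csc} we prove the CSC bound without using the Pythagorean
theorem for relative entropy. In Section~\ref{sec:further} we examine the
limits of the GROW theorem, and show that its extension to $d>1$, which GHB
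leave open, is false without further assumptions.

\subsection{Background on GROW e-variables}
An {\em e-variable\/} is a nonnegative statistic $S$ with $\E_{P_0}[S] \leq 1$.
Its {\em growth rate\/} under $P$ is $\E_P[\log S]$, where $\log 0 = -\infty$.
It is {\em GROW\/} relative to an alternative $\cH_1$ if it maximizes
$\inf_{P \in \cH_1} \E_P[\log S]$ among the e-variables for which these
expectations are defined.

We take all densities relative to $P_0$. Thus $p_0 \equiv 1$, and a density is
the same thing as a likelihood ratio against the null. We write $D$ for
Kullback-Leibler (KL) divergence. If $Q$ has density $q>0$ and
$D(Q\|P_0) < \infty$, then every e-variable $S$ satisfies {\em Gibbs'
inequality\/}:
\begin{equation}\label{eq:gibbs}
\E_Q[\log S] \leq D(Q \| P_0),
\quad \text{with equality only if $S = q(Y)$ almost surely.}
\end{equation}
Indeed, $\log (S/q) \leq S/q - 1$, strictly unless $S=q$, and the right-hand
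side has $Q$-expectation $\E_{P_0}[S] - 1 \leq 0$.

\subsection{The Exponential Family Generated by the Null}
Whenever $Z(\theta) := \E_{P_0}[e^{\theta^\top Y}]$ is finite, let $P_\theta$
have density $e^{\theta^\top y}/Z(\theta)$. Let $\M$ be the set of finite means
of these distributions. Each $\mu \in \M$ comes from exactly one parameter
$\theta(\mu)$. We write $\bar P_\mu := P_{\theta(\mu)}$ and
$$
\bar p_\mu(y) := e^{\theta(\mu)^\top y}/Z(\theta(\mu))
\qquad \text{for {\em all\/} } y \in \reals^d.
$$
For a prior $W$ on $\M$, the mixture $\bar P_W$ has density
$\bar p_W := \int \bar p_\mu \, dW(\mu)$. The two alternatives of interest are
$$
\cE_1 := \{\bar P_\mu : \mu \in \M_1 \cap \M\}
\quad\text{and}\quad
\cE_1^{\bd} := \{\bar P_\mu : \mu \in \bd(\M_1^{\comp})\},
$$
where $\bd$ denotes the boundary. Each of the two theorems uses one textbook
fact \citep{Brown86}. Theorem~\ref{thm:grow} uses that for $d=1$ the map
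$\theta(\mu)$ is strictly increasing, with $\theta(0)=0$.
Theorem~\ref{thm:csc} uses that
\begin{equation}\label{eq:rate}
I(\mu) := D(\bar P_\mu \| P_0) = \log \bar p_\mu(\mu)
\quad\text{has gradient $\theta(\mu)$ on the interior of $\M$.}
\end{equation}

\section{Surrounding $\M_1$}
\subsection{GROW for $d=1$}\label{sec:grow}
We use the subscripts $-$ and $+$ for densities and expectations under
$\bar P_{\mu^-}$ and $\bar P_{\mu^+}$.

\begin{theorem}\label{thm:grow}{\bf [GHB, Theorem 3]}
Let $d=1$ and $\M_1^{\comp} = (\mu^-,\mu^+)$, where $\mu^- < 0 < \mu^+$ belong
to $\M$. There is a prior $W^*$ on $\{\mu^-,\mu^+\}$ for which
$S^* := \bar p_{W^*}(Y)/p_0(Y)$ and $G := D(\bar P_{W^*} \| P_0)$ satisfy
\begin{equation}\label{eq:equal}
\E_-[\log S^*] = \E_+[\log S^*] = G.
\end{equation}
The e-variable $S^*$ is the almost surely unique GROW e-variable, both relative
to $\cE_1$ and relative to $\cE_1^{\bd}$. The prior $W^*$ minimizes
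$D(\bar P_W\|P_0)$ over all priors $W$ on $\M_1 \cap \M$, and in particular
over all priors on the boundary.
\end{theorem}

\begin{proof}
Put $\theta^\pm := \theta(\mu^\pm)$, so that $\theta^- < 0 < \theta^+$.

\medskip\noindent{\em Step 1: equalize.}
For $w \in [0,1]$ let $g_w := \log((1-w)\bar p_- + w \bar p_+)$. This function
lies between the affine functions $g_0$ and $g_1$. It is therefore integrable
under every $\bar P_\mu$, and $\E_+[g_w] - \E_-[g_w]$ is continuous in $w$ by
dominated convergence. This difference equals $\theta^-(\mu^+-\mu^-)<0$ at
$w=0$ and $\theta^+(\mu^+-\mu^-)>0$ at $w=1$, so it vanishes at some
$w^* \in (0,1)$. Let $W^*$ give mass $w^*$ to $\mu^+$ and $1-w^*$ to $\mu^-$,
and put $g := g_{w^*}$. The equal numbers $\E_-[g]$ and $\E_+[g]$ have
$W^*$-average $G$, which gives (\ref{eq:equal}).

\medskip\noindent{\em Step 2: draw a chord.}
The function $e^{g}$ is the sum of a decreasing and an increasing exponential,
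so it is strictly convex on $\reals$ and tends to infinity at both ends. Since
$Y$ is not constant, $G = \E_-[g] > \min g$. Hence
$\{y \in \reals: g(y) \leq G\}$ is an interval $[u,v]$ with $u<v$.

Fix $\mu \in \M_1 \cap \M$. In terms of the strictly increasing function
$t(y) := \bar p_+(y)/\bar p_-(y)$ we have, for a constant $c>0$,
$$
\frac{\bar p_\mu(y)}{\bar p_-(y)} = c\, t(y)^{\kappa},
\qquad
\kappa := \frac{\theta(\mu) - \theta^-}{\theta^+ - \theta^-} \notin (0,1).
$$
For such $\kappa$ the function $c\,t^\kappa$ is convex in $t>0$. Let
$\alpha + \beta t$ be the line that meets it at $t(u)$ and $t(v)$. Then
$c\,t(y)^\kappa - \alpha - \beta t(y)$ is $\leq 0$ on $[u,v]$ and $\geq 0$
elsewhere, just like $g(y)-G$. Multiplying the two, and then multiplying by
$\bar p_-$, gives
\begin{equation}\label{eq:chord}
(g - G)\,(\bar p_\mu - \alpha\, \bar p_- - \beta\, \bar p_+) \geq 0
\quad \text{on } \reals.
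\end{equation}
Integrate against $P_0$. The terms with $\alpha$ and $\beta$ vanish by
(\ref{eq:equal}), leaving
\begin{equation}\label{eq:outside}
\E_{\bar P_\mu}[\log S^*] \geq G
\qquad \text{for all } \mu \in \M_1 \cap \M.
\end{equation}

\medskip\noindent{\em Step 3: apply Gibbs' inequality.}
By (\ref{eq:equal}) and (\ref{eq:outside}), the e-variable $S^*$ has worst-case
growth rate $G$ over both $\cE_1$ and $\cE_1^{\bd}$. An e-variable $S$ that is
not almost surely equal to $S^*$ does worse over both, since by
(\ref{eq:gibbs})
$$
\min\{\E_-[\log S],\, \E_+[\log S]\} \leq \E_{\bar P_{W^*}}[\log S] < G.
$$
Finally, let $W$ be any prior on $\M_1 \cap \M$. As $g$ is bounded below,
Fubini's theorem applies, and (\ref{eq:outside}) gives
\[
D(\bar P_W \| P_0)
= D(\bar P_W \| \bar P_{W^*}) + \int \E_{\bar P_\mu}[g]\, dW(\mu) \geq G.
\qedhere
\]
\end{proof}

The proof treats discrete and continuous $Y$ alike, and it handles both sides
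of the interval at once. It does not assume that the family is regular or
steep, and it allows $\mu^-$, $\mu^+$ and $\mu$ to be endpoints of $\M$.

\paragraph{Origins of the argument}
Steps 1 and 3 are shortened forms of the equalizer argument in GHB. The device
of Step~2, subtracting a linear combination so that two sign patterns match, is
classical. It underlies the treatment of two-sided hypotheses by the
generalized Neyman-Pearson lemma \citep[Section 3.7]{LR05} and the cut
criterion of \citet{KN63}. Our contribution is to observe that the two
equations (\ref{eq:equal}) are exactly the orthogonality relations that this
device needs, so that a single level set of $g$ settles the matter.

Since $g$ is convex, one could also deduce (\ref{eq:outside}) from the theorem
that the expectation of a convex function is convex in the mean-value
parameter; see \citet{Shaked80} and \citet[Theorem 2.1]{BS07}. That would move
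the work into the cited theorem, which Bal\'azs and Sepp\"al\"ainen prove by a
chain of covariance inequalities and trace back to \citet{Karlin68}. Total
positivity is also the working assumption of \citet{KK26}, who study e-values
for the reverse problem, in which the null surrounds the alternative.

\subsection{CSC Theorem for general $d$}\label{sec:csc}
We first recall GHB's setting. They take $\M_1$ to be surrounding and
{\em nice}. The only part of niceness that we need, and which they also use, is
that $\bd(\M_1^{\comp})$ lies in the interior of $\M$. The set $\M_1$ is
partitioned into convex cells $\{\M_{1,r} : r \in \cR\}$ with
$\cR \subset \bd(\M_1^{\comp})$, where the index $r$ of a cell is the point
that minimizes $I$ over $\M_{1,r} \cap \M$. An {\em estimator\/} is a
measurable map $\breve r: \conv(\cY) \to \cR$. It is {\em self-consistent\/} if
$y \in \M_{1,\breve r(y)}$ for all $y \in \M_1$. A maximum likelihood estimator
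$\hat r$ is one that maximizes $\bar p_r(y)$ over $r \in \cR$.

For a density $q$, define the regret and the maximal regret as
$$
\reg(q,\breve r,y) := \log \frac{\bar p_{\breve r(y)}(y)}{q(y)},
\qquad
\mreg(q,\breve r) := \sup_{y \in \M_1} \reg(q,\breve r,y).
$$
We allow $\int q \, dP_0 \leq 1$, which covers probability densities relative
to any other background measure. We also set
$$
\mmreg(\breve r) := \log \int \bar p_{\breve r(y)}(y)\, dP_0(y).
$$
If this is finite, the density
$q_{\breve r}(y) := \bar p_{\breve r(y)}(y)\, e^{-\mmreg(\breve r)}$ of
\citet{Shtarkov87} has constant regret $\mmreg(\breve r)$. No density exceeds
$q_{\breve r}$ everywhere on $\cY$, so $\mmreg(\breve r)$ is the minimax
regret.

\begin{theorem}\label{thm:csc}{\bf [GHB, Theorem 4]}
In this setting, for every self-consistent $\breve r$ and every density $q$,
\begin{equation}\label{eq:csc}
\E_{P_0}\left[ {\bf 1}_{Y \in \M_1}\,
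e^{D(\bar P_{\breve r(Y)} \| P_0) - \reg(q,\breve r,Y)} \right] \leq 1.
\end{equation}
Hence, with $\underline D := \inf_{\mu \in \bd(\M_1^{\comp})} I(\mu)$, we have
$P_0(Y \in \M_1) \leq e^{\mreg(q,\breve r) - \underline D}$. For
$q = q_{\breve r}$ this bound equals $e^{\mmreg(\breve r) - \underline D}$,
which is at most $e^{\mmreg(\hat r) - \underline D}$ whenever $\hat r$ exists.
\end{theorem}

GHB's proof is short once inequality (\ref{eq:dominate}) below is available.
They reach that inequality through the Csisz\'ar-Tops{\o}e Pythagorean theorem,
their Propositions~1 and~2, and the proof of their Theorem~2. It is, however,
just a first-order condition, familiar in large deviations as the
{\em dominating point\/} property \citep{Ney83}. Our only change is to use this
shortcut.

\begin{proof}
Let $y \in \M_1$ and $r = \breve r(y)$. An initial piece of the segment from
$r$ to $y$ lies in $\M_{1,r} \cap \M$, where $I$ is smallest at $r$. By
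(\ref{eq:rate}), $\theta(r)^\top (y - r) \geq 0$, that is,
\begin{equation}\label{eq:dominate}
\bar p_r(y) \geq \bar p_r(r) = e^{I(r)}.
\end{equation}
So the integrand in (\ref{eq:csc}), which at $y$ equals
$q(y)\, e^{I(r)}/\bar p_r(y)$, is at most $q(y)$. This proves (\ref{eq:csc}).
On $\M_1$ the same integrand is at least
$e^{\underline D - \mreg(q,\breve r)}$, which gives the probability bound. The
last sentence of the theorem holds because $q_{\breve r}$ has constant regret
and $\bar p_{\breve r(y)}(y) \leq \bar p_{\hat r(y)}(y)$ for all $y$.
\end{proof}

\section{Further discussion of Theorem~\ref{thm:grow}}\label{sec:further}
Both proofs are now complete. This section contains two supplements.

\paragraph{When the optimal prior is unique}
If $\mu \notin [\mu^-,\mu^+]$, then $c\,t^\kappa$ is strictly convex and
(\ref{eq:chord}) is strict except at $u$ and $v$. If $\cY$ has at least three
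points, (\ref{eq:outside}) is therefore strict for such $\mu$. The last display
of Step~3 then shows that a minimizing prior $W$ sits on the boundary and has
$\bar P_W = \bar P_{W^*}$. Comparing means gives $W = W^*$. If $\cY$ has only
two points, then every prior with mean $0$ has $\bar P_W = P_0$ and is a
minimizer.

\paragraph{Why the theorem stops at $d=1$}
GHB suggest that, perhaps under extra regularity conditions, the GROW
e-variable is a boundary mixture for $d>1$ too. Some extra condition is indeed
necessary, even if $\cY$ is finite and $\M_1^{\comp}$ is convex and symmetric.

\begin{proposition}\label{prop:counter}
{\bf [Boundary mixtures need not be GROW for $d=2$]}
Let $P_0$ give mass $1/8$ to each of the four points $(\pm1,\pm1)$, mass
$1/800$ to each of $(0,\pm2)$, and mass $199/400$ to the origin. Let
$\M_1^{\comp} = (-\frac13,\frac13) \times (-\frac34,\frac34)$. Then there is no
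prior $W$ on $\bd(\M_1^{\comp})$ for which $\bar p_W(Y)$ is GROW relative to
$\cE_1$.
\end{proposition}

\begin{proof}
Here $\M$ is the interior of the hexagon $\conv(\cY)$, which contains the
closure of the rectangle $\M_1^{\comp}$. For $\theta = (\theta_1,\theta_2)$ put
$\pi := P_\theta(Y_1 \neq 0)$, $a := \cosh\theta_2$, $b := |\sinh\theta_2|$ and
$\delta := 1/100$. Then $2Z(\theta) = a \cosh\theta_1 + 1 + \delta b^2$, and
with $\mu$ the mean of $P_\theta$,
\begin{equation}\label{eq:ex}
\frac{\pi}{1-\pi} = \frac{a\cosh\theta_1}{1+\delta b^2},
\qquad
\mu_1 = \pi \tanh\theta_1,
\qquad
|\mu_2| = \pi\, \frac{b}{a} + (1-\pi)\, \frac{2\delta ab}{1+\delta b^2}.
\end{equation}
The parameters $(\pm\log 2,0)$ give $\pi = 5/9$ and the boundary means
$(\pm\frac13,0)$. Let $W^\circ$ be uniform on these two means. Then
$S^\circ := \bar p_{W^\circ}(Y)$ equals $10/9$ if $Y_1 \neq 0$ and $8/9$
otherwise. With $G^\circ := D(\bar P_{W^\circ}\|P_0)$, it follows that
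\begin{equation}\label{eq:exgrowth}
\E_{P_\theta}[\log S^\circ] = G^\circ + (\pi - \tfrac59)\log\tfrac54.
\end{equation}

We claim that $\pi \geq 5/9$ on the whole boundary. Suppose that $\mu$ is in
the closed rectangle and that $\pi < 5/9$, so that $\pi/(1-\pi) < 5/4$. We must
have $\delta b^2 < 1$, for otherwise both fractions in the formula for
$|\mu_2|$ would exceed $3/4$. The first equation of (\ref{eq:ex}) now gives
$a < 5/2$, and so
$$
|\mu_2| \leq \pi + 2\delta a^2 < \tfrac59 + \tfrac18 < \tfrac34.
$$
Moreover $1 + \delta b^2 = 1 + \delta(a+1)(a-1) \leq a$, so the same equation
gives $\cosh\theta_1 < 5/4$. Thus $|\tanh\theta_1| < 3/5$ and $|\mu_1| < 1/3$.
So $\mu$ is in the open rectangle, which proves the claim. By
(\ref{eq:exgrowth}) and the identity at the end of Step~3,
\begin{equation}\label{eq:exbd}
D(\bar P_W \| P_0) \geq G^\circ
\quad\text{for every prior $W$ on $\bd(\M_1^{\comp})$.}
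\end{equation}

On the other hand, for $\theta_1 = 0$ and $\theta_2 \to \infty$ we have
$\pi \to 0$ and $\mu \to (0,2)$. So some $P \in \cE_1$ has
$\E_P[\log S^\circ] - G^\circ < 0$. This difference is the derivative of
$D((1-\epsilon)\bar P_{W^\circ} + \epsilon P \,\|\, P_0)$ at $\epsilon = 0$.
Hence the minimizer $P^*$ of $D(\cdot\|P_0)$ over the closed convex hull of
$\cE_1$, a compact set, satisfies $D(P^*\|P_0) < G^\circ$.

The distribution $P^*$ has full support, since otherwise the derivative of
$D(\cdot\|P_0)$ from $P^*$ towards a member of $\cE_1$ would be $-\infty$.
Nonnegativity of these derivatives then says that
$\E_P[\log p^*(Y)] \geq D(P^*\|P_0)$ for all $P \in \cE_1$. A GROW e-variable
$S$ must do at least as well. It is then positive and finite on $\cY$, so by
linearity and continuity $\E_{P^*}[\log S] \geq D(P^*\|P_0)$, and
(\ref{eq:gibbs}) forces $S = p^*(Y)$. By (\ref{eq:exbd}), $P^*$ is not a
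boundary mixture.
\end{proof}

\section{Discussion and Future Work}
GHB's GROW theorem follows from the intermediate value theorem, the convexity of
$t^\kappa$ for $\kappa \notin (0,1)$, and Gibbs' inequality. Their CSC bound
follows from a first-order condition. In the first argument the dimension
matters because, for $d=1$, all likelihood ratios within the family are
multiples of powers of a single one. Proposition~\ref{prop:counter} shows that
for $d=2$ the conclusion itself can fail. It does not cover the case in which
$\M_1^{\comp}$ is a KL ball, which is central to GHB's asymptotic analysis. We
do not know whether a boundary mixture is always exactly GROW in that case.

\end{document}
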